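# The Q-Property of Second-Order Cone Linear Complementarity Problems: A Parity Criterion for $R_0$ Matrices and coNP-Hardness in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which matrices $M$ the linear complementarity problem over one second-order cone is solvable for every vector $q$; this is the Q-property. Suppose that the homogeneous problem has only the zero solution (the $R_0$ property), and let $J_n=diag(1,-1,\dots,-1)$. Then each positive eigenvalue of $J_nM$ is of one of two kinds: its eigenspace is a line through the interior of the cone, or it meets the cone only at the origin. We prove that $M$ has the Q-property if and only if some maximal string of consecutive positive eigenvalues of the first kind has odd total algebraic multiplicity. This characterizes the matrices whose solution sets are all nonempty and bounded, and it can be tested in polynomial time for rational data. Without the $R_0$ assumption, we prove that deciding the Q-property is coNP-hard.

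**Key words.** Second-order cone; Linear complementarity problem; Q-property; $R_0$ property; Rational interpolation

**AMS subject classifications.** 90C33, 15A18, 68Q17

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the classical linear complementarity problem (LCP) asks for $x\ge0$ with $Mx+q\ge0$ and $x^T(Mx+q)=0$; see [2]. Two basic questions are when a solution exists for every $q$, and when it is also unique. The second has a simple answer: all principal minors of $M$ must be positive. The first defines the class of Q-matrices, for which no comparable description is known. The available characterizations are geometric or homological [9, 14], and they do not give an efficient test.

Both questions have been studied over symmetric cones [7]. The standard tools for existence are Karamardian's theorem [8] and, more generally, topological degree [3]. They give sufficient conditions. Exact conditions are known for special transformations. Malik and Mohan [13] studied quadratic representations over the second-order cone. Pratihar, Gowda and Sivakumar [15] treated rank-one and certain matrix-based transformations. López, López and Ramírez [12] investigated the class $Q_b$ of transformations whose solution sets are all nonempty and bounded, and described it in terms of larger classes.

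This paper concerns the second-order cone
$$\mathcal K=\{(x_1,\bar x)\in\mathbb R\times\mathbb R^{n-1}:\|\bar x\|\le x_1\},\qquad n\ge2,$$
and the problem (SOCLCP) of finding $x$ such that
$$x\in\mathcal K,\qquad Mx+q\in\mathcal K,\qquad x^T(Mx+q)=0. \tag{1.1}$$
We say that $M$ has the *Q-property* if (1.1) is solvable for all $q$. It has the *$R_0$ property* if $x=0$ is the only solution for $q=0$; this holds for all $M$ outside a set of measure zero. Yang and Yuan [16] reduced (1.1) to an equation for the pencil $M-sJ_n$ and used it to characterize global unique solvability. They proposed finding checkable necessary and sufficient conditions of the same kind for other properties, including the Q-property.

We settle this problem for $R_0$ matrices. List the positive eigenvalues of $J_nM$ in increasing order, and mark those having an eigenvector in the interior of $\mathcal K$. Theorem 4.1 states that an $R_0$ matrix has the Q-property if and only if some maximal string of consecutive marked eigenvalues has odd total algebraic multiplicity. Neither the distances between the eigenvalues nor the angles between the eigenvectors play any further role. The theorem gives a polynomial-time test for the class $Q_b$ over $\mathcal K$, and it covers Q-matrices of degree zero. Theorem 5.1 shows that the restriction to $R_0$ matrices is essential: in general, deciding the Q-property over a single second-order cone is coNP-hard.

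The difficult half of Theorem 4.1 is the construction of an unsolvable $q$. It requires a rational curve with prescribed poles and residue directions that lies in $\mathcal K$ exactly on prescribed intervals. This is a nonconvex problem. We solve it by continuation, showing that any first-order obstruction would produce a second rational curve which the Lorentz form forces to vanish. Besides the reduction of [16], two earlier ideas are relevant. The skew-symmetric matrix in Lemma 4.1 is of the kind used by Gfrerrer [6] for rational interpolation on spheres. Step 2 of Lemma 4.2 is akin to the independence theorems of Krein and Langer [10] for eigenvectors of quadratic pencils. No result from [6, 10] is assumed.

Section 2 contains the preliminaries. Section 3 proves that the parity condition is sufficient for $R_0$ matrices, and Section 4 proves that it is necessary. Section 5 establishes the hardness result, and Section 6 concludes.

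## 2 Notations and Preliminaries

We write $J=J_n$, $e=(1,0,\dots,0)^T$ and $[x,y]=x^TJy$. A vector $x$ is *timelike* if $[x,x]>0$ and *spacelike* if $[x,x]<0$. The timelike vectors form the set $int(\mathcal K)\cup-int(\mathcal K)$. The range of a matrix is denoted by $\mathcal R(\cdot)$. The following facts are elementary.

**Lemma 2.1.**

(1) *If $x,k\in\mathcal K$, then $[k,x]\ge0$. If $x\notin\mathcal K$, then $[k,x]<0$ for some $k\in int(\mathcal K)$.*

(2) *If $0\ne x\in\mathcal K$, $[x,y]=0$ and $y\notin\mathbb Rx$, then $y$ is spacelike. If $x$ is timelike, every nonzero $y$ with $[x,y]=0$ is spacelike.*

(3) *A line that meets $\mathcal K$ also meets $bd(\mathcal K)$.*

(4) *Nonzero $x,y\in\mathcal K$ satisfy $x^Ty=0$ if and only if $x\in bd(\mathcal K)$ and $y=sJx$ for some $s>0$.*

Throughout, we put
$$A=JM,\qquad p=Jq,\qquad x_p(s)=(s-A)^{-1}p,$$
where $s$ stands for $sI_n$. We regard $x_p$ as a rational function of $s$, with removable singularities filled in. The matrix $MJ$ used in [16] equals $JAJ$, and $J\mathcal K=\mathcal K$, so either matrix can be used in our criterion. We call $p$ *unsolvable* if (1.1) has no solution for $q=Jp$. The next lemma restates the reduction of [16].

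**Lemma 2.2.** *A vector $p$ is unsolvable if and only if the following conditions hold:*

(U1) *$p\notin\mathcal K$.*

(U2) *For each eigenvalue $\lambda\ge0$ of $A$, the equation $(\lambda-A)z=p$ has no solution in $\mathcal K$.*

(U3) *$x_p(s)\notin bd(\mathcal K)$ for each $s>0$ that is not an eigenvalue, and $x_p(0)\notin\mathcal K$ if $A$ is nonsingular.*

*Proof.* By Lemma 2.1 (4), $x$ solves (1.1) exactly in the following cases: $x=0$ and $p\in\mathcal K$; or $x\in\mathcal K$ and $-Ax=p$; or $x\in bd(\mathcal K)$ and $(s-A)x=p$ for some $s>0$. If $s$ is an eigenvalue, the solution set of $(s-A)x=p$ is a union of lines. By Lemma 2.1 (3), it meets $bd(\mathcal K)$ whenever it meets $\mathcal K$. □

A real eigenvalue of $A$ is called *timelike* if its eigenspace is a line through $int(\mathcal K)$. It is called *spacelike* if its eigenspace meets $\mathcal K$ only at $0$.

**Lemma 2.3.** *$M$ has the $R_0$ property if and only if $Ker(A)\cap\mathcal K=\{0\}$ and each positive eigenvalue of $A$ is timelike or spacelike.*

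*Proof.* Take $p=0$ in the preceding proof. The $R_0$ property says that $Ker(A)\cap\mathcal K=\{0\}$ and that no positive eigenvalue has an eigenvector in $bd(\mathcal K)$. A subspace of dimension at least two that meets $int(\mathcal K)$ contains a nonzero vector of $bd(\mathcal K)$. The assertion follows. □

**Definition 2.1.** Let $M$ have the $R_0$ property, and list the distinct positive eigenvalues of $A$ in increasing order. A *run* is a maximal nonempty string of consecutive timelike eigenvalues in this list. Its *weight* is the sum of their algebraic multiplicities.

## 3 Sufficient Conditions

Let $p$ be unsolvable, and remove the eigenvalues of $A$ from $(0,\infty)$. By (U3), on each remaining interval either $x_p(s)\in int(\mathcal K)$ throughout or $x_p(s)\notin\mathcal K$ throughout. We call the interval *inner* or *outer* accordingly. The following lemma does not assume the $R_0$ property.

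**Lemma 3.1.** *Let $p$ be unsolvable.*

(1) *The unbounded interval is outer.*

(2) *If $\mu\ge0$ and $Ker(\mu-A)\cap\mathcal K=\{0\}$, then every interval with endpoint $\mu$ is outer.*

(3) *If $\lambda>0$ is a timelike eigenvalue of algebraic multiplicity $m$, then the two intervals with endpoint $\lambda$ are of different types if and only if $m$ is odd.*

*Proof.* (1). We have $sx_p(s)\to p\notin\mathcal K$ as $s\to\infty$, and $\mathcal K$ is closed.

(2). Suppose that $z_k=x_p(s_k)\in\mathcal K$ and $s_k\to\mu$. If $z_k$ is unbounded, then a subsequence of $z_k/\|z_k\|$ converges to a nonzero vector in $Ker(\mu-A)\cap\mathcal K$. If it is bounded, a limit point $z\in\mathcal K$ satisfies $(\mu-A)z=p$. Since $\mu$ is an eigenvalue or $\mu=0$, this contradicts (U2) or (U3).

(3). Let $v\in int(\mathcal K)$ span the eigenspace. Every line parallel to $v$ meets $\mathcal K$, so (U2) gives $p\notin\mathcal R(\lambda-A)$. There is a single Jordan block for $\lambda$. Hence $x_p(\lambda+t)=t^{-m}(cv+O(t))$ with $c\ne0$, which proves (3). □

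**Theorem 3.1.** *If $M$ has the $R_0$ property and some run has odd weight, then $M$ has the Q-property.*

*Proof.* Suppose that $p$ is unsolvable. By Lemma 3.1 (1) and (2), the intervals immediately before and after any run are outer. By Lemma 3.1 (3), every run then has even weight. □

## 4 Sufficient and Necessary Conditions

To prove the converse, we first solve an interpolation problem. Fix real *nodes* $\nu_1<\dots<\nu_N$, where $N\ge1$, and linearly independent vectors $v_1,\dots,v_N\in\mathbb R^n$. Each $v_i$ either lies in $int(\mathcal K)$ or is spacelike, and the node $\nu_i$ is called timelike or spacelike accordingly. We assume that
$$\text{each spacelike node has an even number of timelike nodes to its left.} \tag{4.1}$$
Let $I$ be the set of non-nodes having an odd number of timelike nodes to their left. For a timelike node, put $\omega_i=1$ if $I$ lies immediately to its right, and $\omega_i=-1$ otherwise. For $c\in\mathbb R^N$, define
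$$f_c(s)=\sum_{i=1}^N\frac{c_iv_i}{s-\nu_i}.$$
We say that $c$ *fits* on $[a,b]$ if all $c_i\ne0$ and every non-node $s\in[a,b]$ satisfies
$$f_c(s)\in int(\mathcal K)\ \text{ if } s\in I,\qquad f_c(s)\notin\mathcal K\ \text{ if } s\notin I. \tag{4.2}$$

We shall use the following observation twice. Suppose that $\nu_i$ is spacelike, $c^k\to c$, $s_k\to\nu_i$ with $s_k\neq\nu_i$, and $f_{c^k}(s_k)\in\mathcal K$. Put $\tau_k=c^k_i/(s_k-\nu_i)$. Since $f_{c^k}(s_k)-\tau_kv_i$ converges and $\pm v_i\notin\mathcal K$, the sequence $\tau_k$ is bounded. Therefore
$$c_i=0,\quad\text{and}\quad f_c(\nu_i)+\theta v_i\in\mathcal K\ \text{ for every limit point }\theta\text{ of }\tau_k. \tag{4.3}$$

**Lemma 4.1.** *If all nodes are spacelike, then on every compact interval some vector fits.*

*Proof.* If $[e,v_i]=0$ for all $i$, any vector without zero entries fits. Assume otherwise. Define a skew-symmetric matrix $S$ by $S_{ij}=[v_i,v_j]/(\nu_i-\nu_j)$ for $i\ne j$. The $N$ homogeneous equations
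$$(Sc)_i+\eta[e,v_i]=0,\qquad i=1,\dots,N,$$
have a nonzero solution $(c,\eta)$ with $\eta\ge0$, and necessarily $c\ne0$. Partial fractions give
$$[f_c(s),f_c(s)]+2\eta[e,f_c(s)]=\sum_{i:\,c_i\ne0}\frac{c_i^2[v_i,v_i]}{(s-\nu_i)^2}<0.$$
Thus $f_c(s)\notin\mathcal K$ wherever $f_c$ is finite.

If $c_i=0$, then $[f_c(\nu_i),v_i]=(Sc)_i$. Replacing $f_c(\nu_i)$ by $f_c(\nu_i)+\theta v_i$ in the left-hand side therefore adds $\theta^2[v_i,v_i]\le0$. So this whole line misses $\mathcal K$. By (4.3) and compactness, every vector close enough to $c$ and without zero entries fits on the given interval. □

The next lemma is the main step.

**Lemma 4.2.** *Suppose that some node is timelike, and that some vector fits on an interval $[a_0,b_0]$ containing all nodes in its interior. Then on every compact interval some vector fits.*

*Proof.* Consider the numbers $r\ge0$ for which some vector fits on $[a_0-r,b_0+r]$. The conditions (4.2) are open. So, if the assertion fails, these numbers form an interval $[0,r_*)$ with $0<r_*<\infty$. Put $[a,b]=[a_0-r_*,b_0+r_*]$. We shall construct a vector that fits on $[a,b]$, which is a contradiction.

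*Step 1. A limit curve and its contacts.* Take unit vectors $c^k$ that fit for $r_k\uparrow r_*$. We may assume that $c^k\to c\ne0$. Write $x=f_c$ and $\varphi=[x,x]$. Then:

(a) For non-nodes $s\in[a,b]$, we have $x(s)\in\mathcal K$ if $s\in I$, and $x(s)\notin int(\mathcal K)$ otherwise.

(b) At every timelike node, $\omega_ic_i\ge0$.

(c) If $\nu_i$ is spacelike and $c_i=0$, then the line $x(\nu_i)+\mathbb Rv_i$ misses $int(\mathcal K)$.

The first two properties are immediate. If (c) fails, choose $\theta\ne0$ with $x(\nu_i)+\theta v_i\in int(\mathcal K)$. The points $f_{c^k}(\nu_i+c_i^k/\theta)$ converge to this vector, contradicting (4.1) and (4.2).

The function $\varphi$ has a double pole wherever $c_i\ne0$, so it has finitely many zeros. In particular, $x$ is timelike on some open subinterval of $I\cap(a,b)$. By linear independence, $x$ never vanishes, and the lines in (c) avoid $0$.

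We now list finitely many *contacts*. To each we attach a linear function $\ell$ of $d\in\mathbb R^N$.

*Type 1:* a non-node $s_0\in[a,b]$ with $z=x(s_0)\in bd(\mathcal K)$. Put $\sigma=1$ if $s_0\in I$ and $\sigma=-1$ otherwise, and let
$$\ell(d)=\sigma[z,f_d(s_0)].$$

*Type 2:* a timelike node $\nu_i$ with $c_i=0$. Let $\ell(d)=\omega_id_i$.

*Type 3:* a spacelike node $s_0=\nu_i$ with $c_i=0$, for which the line in (c) meets $\mathcal K$ at a point $z=x(\nu_i)+\theta v_i$. Along this line, the Lorentz quadratic form is strictly concave and, by (c), has the local maximum $0$ at $z$. Hence $z$ is unique and $[z,v_i]=[z,z]=0$. Put $\sigma=-1$ and $R_d(s)=f_d(s)-d_iv_i/(s-\nu_i)$, and let
$$\ell(d)=-[z,R_d(\nu_i)]-\kappa d_i,\qquad
\kappa=\begin{cases}[z,x'(\nu_i)]/\theta,&\theta\ne0,\\ [v_i,x'(\nu_i)],&\theta=0.\end{cases}$$

At a contact of type 1, or of type 3 with $\theta=0$, the vector $x(s_0)$ has positive first coordinate. Hence (a) gives
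$$\sigma\varphi(s)\ge0\quad\text{for } s\in[a,b]\text{ near }s_0. \tag{4.4}$$

*Step 2. There is a vector $d$ with $\ell(d)>0$ at all contacts.* Otherwise, Gordan's theorem gives numbers $\alpha_j\ge0$, not all zero, with $\sum_j\alpha_j\ell_j=0$. Here $j$ indexes the contacts. For contacts of types 1 and 3, located at $s_j$, put $\beta_j=\sigma_j\alpha_j$, and define
$$y(s)=\sum_j\frac{\beta_jz_j}{s-s_j}.$$
Let $y_0(s_0)$ denote the constant term of the Laurent expansion of $y$ at $s_0$. Taking the coefficient of $d_i$ in $\sum_j\alpha_j\ell_j=0$ yields
$$[y_0(\nu_i),v_i]=\begin{cases}0,&\nu_i\text{ is not a contact},\\ \alpha_j\omega_i,&\nu_i\text{ is contact } j,\text{ of type 2},\\ \beta_j\kappa_j,&\nu_i\text{ is contact } j,\text{ of type 3}.\end{cases} \tag{4.5}$$

Consider the rational function $[x,y]$. Its residue at a pole $\nu_i$ of $x$ is zero by (4.5). Its residue at $s_j$ is $\beta_j[x(s_j),z_j]=0$. It has no other poles and vanishes at infinity. Thus
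$$[x,y]\equiv0. \tag{4.6}$$
The constant term of (4.6) at $s_j$ gives
$$[x(s_j),y_0(s_j)]=-\beta_j[x'(s_j),z_j]. \tag{4.7}$$

Next consider $[y,y]$. Since $[z_j,z_j]=0$, it has at most a simple pole at $s_j$, with residue $2\beta_j[z_j,y_0(s_j)]$. At a contact of type 3 with $\theta\ne0$, (4.5) and (4.7) give
$$[z_j,y_0(s_j)]=-\beta_j[x'(s_j),z_j]+\theta\beta_j\kappa_j=0.$$
At the remaining points $s_j$ we have $z_j=x(s_j)$, so (4.7) shows that the residue equals $-\beta_j^2\varphi'(s_j)$. By (4.4), this is zero if $a<s_j<b$. It is nonnegative if $s_j=a$, because $a\notin I$. Since $[y,y]=O(s^{-2})$ at infinity, it follows that
$$[y(s),y(s)]=C\Big(\frac1{s-a}+\frac1{b-s}\Big)\quad\text{for some } C\ge0.$$
So $y$ is nowhere spacelike on $(a,b)$. But $x$ is timelike on a subinterval. There, (4.6) and Lemma 2.1 (2) force $y=0$. Hence $y\equiv0$ and all $\beta_j=0$. By (4.5), the multipliers of type 2 also vanish, a contradiction.

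*Step 3. Removing the contacts.* Choose $d$ as in Step 2, with all $d_i\ne0$. Put $X=x+\epsilon f_d$. We claim that $c+\epsilon d$ fits on $[a,b]$ for small $\epsilon>0$. By compactness, it suffices to verify (4.2) near each $s_0\in[a,b]$ for all small $\epsilon$. At a non-node that is not a contact, this follows from (a) and continuity. At a node with $c_i\ne0$, the pole dominates, and (b) gives the correct sign.

Near a contact of type 1, $X$ has positive first coordinate, and (4.4) gives
$$\sigma[X,X]=\sigma\varphi+2\epsilon\sigma[x,f_d]+O(\epsilon^2)>0.$$
This is (4.2).

Near a contact of type 2, $f_d(s)$ lies in $int(\mathcal K)$ for $s\in I$ and in $-int(\mathcal K)$ for $s\notin I$. Together with (a), this gives (4.2).

Finally, let $\nu_i$ be spacelike with $c_i=0$. Suppose that $X(\nu_i+t_k)\in\mathcal K$ for some $0\neq t_k\to0$ and $\epsilon=\epsilon_k\downarrow0$. By (4.3), $\nu_i$ is a contact of type 3 and $\epsilon_kd_i/t_k\to\theta$. If $\theta\ne0$, then $t_k=\epsilon_k(d_i/\theta+o(1))$, and
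$$[z,X(\nu_i+t_k)]=t_k[z,x'(\nu_i)]+\epsilon_k[z,R_d(\nu_i)]+o(\epsilon_k)=-\epsilon_k(\ell(d)+o(1))<0.$$
This contradicts Lemma 2.1 (1). If $\theta=0$, then $[x,f_d]\to-\ell(d)<0$ and $[f_d,f_d]\to-\infty$ as $s\to\nu_i$. Also $\varphi\le0$ near $\nu_i$ by (4.4). Hence $[X,X]<0$ near $\nu_i$, again a contradiction. □

**Lemma 4.3.** *Under (4.1), on every compact interval some vector fits.*

*Proof.* By Lemma 4.1, we may assume that some node is timelike. Start with the leftmost timelike node alone, for which $c=1$ fits everywhere. We add the nodes to its right in increasing order, and then those to its left in decreasing order. Every intermediate list satisfies (4.1).

Let $\nu$, with vector $v$, be a new node to the right of the current list. By Lemma 4.2, some $c$ fits for the current list on $[a,\nu]$, where $a$ lies to the left of all nodes. Consider
$$X(s)=f_c(s)+\frac{\tau v}{s-\nu},\qquad\tau\ne0.$$
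If $\nu$ is timelike, take $\tau<0$ when $f_c(\nu)\in int(\mathcal K)$, and $\tau>0$ when $f_c(\nu)\notin\mathcal K$. If $\nu$ is spacelike, then $f_c(\nu)\notin\mathcal K$ by (4.1). In that case, choose $k\in int(\mathcal K)$ with $[k,f_c(\nu)]<0$, and choose the sign of $\tau$ so that $\tau[k,v]\ge0$.

In each case, $X$ satisfies (4.2) on an interval $(\nu-\eta,\nu)$ that does not depend on $|\tau|$. For small $|\tau|$, it also satisfies (4.2) on $[a,\nu-\eta]$, by compactness. Immediately to the right of $\nu$, the new pole dominates and gives (4.2) for the enlarged list. Thus Lemma 4.2 applies to the enlarged list.

The new nodes on the left are spacelike. They are added in the same way, with $\tau[k,v]\le0$. □

We return to the matrix $M$. In the next two lemmas, **$M$ has the $R_0$ property and every run has even weight**.

For each eigenvalue $\lambda\ge0$ of $A$, choose one Jordan block in a Jordan decomposition. Let $m_\lambda$ be its size, $u_\lambda$ its eigenvector, and $p_\lambda$ the last vector of its chain. We take $u_\lambda\in int(\mathcal K)$ when $\lambda$ is timelike; in this case $m_\lambda$ is the algebraic multiplicity. Then
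$$p_\lambda\notin\mathcal R(\lambda-A),\qquad x_{p_\lambda}(\lambda+t)=t^{-m_\lambda}(u_\lambda+O(t)), \tag{4.8}$$
and $x_{p_\lambda}$ has no other pole.

Take as nodes the eigenvalues $\lambda\ge0$ with $m_\lambda$ odd, with the vectors $u_\lambda$. Every run contains an even number of nodes. Hence (4.1) holds, and the associated set $I$ is bounded and contains no spacelike eigenvalue. If there are no nodes, put $I=\emptyset$. We call $p$ *compatible* if:

(C1) $p\notin\mathcal K$.

(C2) At every $s\ge0$ that is not a pole, $x_p(s)\in int(\mathcal K)$ if $s\in I$, and $x_p(s)\notin\mathcal K$ otherwise.

(C3) At every eigenvalue $\lambda\ge0$, the pole order $j\ge0$ of $x_p$ satisfies $j\le m_\lambda$ and $j\equiv m_\lambda\pmod2$. If $j>0$, the leading coefficient is a multiple of $u_\lambda$.

**Lemma 4.4.** *A compatible vector exists.*

*Proof.* Suppose first that there are nodes $\nu_i$, with vectors $v_i$. Apply Lemma 4.3 on $[-1,0]$ to the nodes $\hat\nu_i=-1/(\nu_i+1)$, and let $\hat c$ fit. Put $p=\sum_i(\nu_i+1)\hat c_iv_i$. With $\hat s=-1/(s+1)$, we have
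$$\sum_i\frac{\hat c_iv_i}{\hat s-\hat\nu_i}=(s+1)x_p(s),$$
and the left-hand side equals $p$ at $\hat s=0$. Since the number of timelike nodes is even, (C1)–(C3) follow.

Now suppose that there are no nodes. If all eigenvalues of $A$ are real and negative, take an eigenvector $p\notin\mathcal K$. Otherwise, choose an invariant plane $\Pi$ as follows. If $A$ has an eigenvalue $\lambda\ge0$, take the span of the first two vectors of the chosen chain. If not, take a plane belonging to a nonreal eigenvalue. The characteristic polynomial $\chi(s)=s^2-\tau s+\Delta$ of $A|_\Pi$ is nonnegative on $\mathbb R$.

Choose a spacelike $p\in\Pi$ that is not an eigenvector. Then
$$x_p(s)=\frac{(s-\tau)p+Ap}{\chi(s)}$$
stays in one open half-plane bounded by $\mathbb Rp$. The convex set $(\mathcal K\cap\Pi)\setminus\{0\}$ misses $\mathbb Rp$. After replacing $p$ by $-p$ if necessary, it misses this half-plane as well. In the first case $x_p$ has a double pole at $\lambda$, with leading coefficient $(A-\lambda)p\in\mathbb Ru_\lambda$. Thus $p$ is compatible. □

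**Lemma 4.5.** *Let $p$ be compatible and let $\lambda\ge0$ be an eigenvalue. There is $\sigma=\pm1$ such that $p+\epsilon\sigma p_\lambda$ is compatible for all small $\epsilon>0$.*

*Proof.* Write $x_p(\lambda+t)=t^{-j}(\xi+O(t))$. We choose $\sigma$ and an open convex cone $\mathcal C$ containing both $\xi$ and $\sigma u_\lambda$.

- If $j>0$, let $\sigma u_\lambda$ be a positive multiple of $\xi$. Let $\mathcal C$ be a narrow cone around $\xi$, consisting only of timelike or only of spacelike vectors.
- If $j=0$ and $\lambda\in I$, then $\lambda$ is timelike. Take $\sigma=1$ and $\mathcal C=int(\mathcal K)$.
- If $j=0$ and $\lambda\notin I$, choose $k\in int(\mathcal K)$ with $[k,\xi]<0$ and $[k,u_\lambda]\ne0$. Take $\mathcal C=\{z:[k,z]<0\}$, and choose $\sigma$ so that $\sigma u_\lambda\in\mathcal C$.

By (C3) and (4.8), both $x_p(\lambda+t)$ and $\sigma x_{p_\lambda}(\lambda+t)$ lie in $(\operatorname{sgn}t)^{m_\lambda}\mathcal C$ for small $t\ne0$. This cone is either contained in $int(\mathcal K)$ or disjoint from $\mathcal K$. Hence (C2) is preserved on a fixed neighborhood of $\lambda$, for every $\epsilon>0$. The new pole has order $m_\lambda$, so (C3) is preserved too.

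On the rest of $[0,\infty]$, the function $(s+1)x_{p_\lambda}(s)$ is bounded. The function $(s+1)x_p(s)$ tends to $p\notin\mathcal K$ at infinity, and the leading coefficients at its poles are timelike or spacelike. By compactness, (C1) and (C2) persist for small $\epsilon$. □

We can now state the main result.

**Theorem 4.1.** *Let $M\in\mathbb R^{n\times n}$ have the $R_0$ property. Then $M$ has the Q-property for the problem (1.1) if and only if some run of $J_nM$ has odd weight.*

*Proof.* Sufficiency is Theorem 3.1. Suppose that all runs have even weight. Start with a compatible vector from Lemma 4.4, and apply Lemma 4.5 once at each eigenvalue $\lambda\ge0$.

By (4.8), at most one value of $\epsilon$ puts the new vector in $\mathcal R(\lambda-A)$, and we avoid that value. Later steps add multiples of vectors $p_\mu$ with $\mu\ne\lambda$, all of which lie in $\mathcal R(\lambda-A)$. The final vector is therefore compatible and lies in none of these ranges. It satisfies (U1)–(U3), so it is unsolvable. □

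**Corollary 4.1.** *The solution set of (1.1) is nonempty and bounded for every $q$ if and only if the condition of Lemma 2.3 holds and some run has odd weight. For rational $M$, this can be decided in polynomial time.*

*Proof.* The solution set for $q=0$ is a cone. An unbounded solution set for any $q$ yields, by normalization, a nonzero solution for $q=0$. So all solution sets are bounded exactly when $M$ has the $R_0$ property, and Theorem 4.1 applies.

For the algorithm, factor the characteristic polynomial of $A$ over $\mathbb Q$ [11]. For each irreducible factor $F$, compute a basis matrix $U$ of $Ker(t-A)$ over $\mathbb Q[t]/(F)$. A real root of $F$ is spacelike if and only if $U^TJU$ is negative definite at that root. It is timelike if and only if $U^TJU$ is a positive scalar there. Ordering the real roots and finding the signs of the leading principal minors at them take polynomial time [1]. □

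**Example 4.1.** Let $n=4$ and $M_\gamma=JA_\gamma$, where $\gamma<1$ and
$$A_\gamma=\begin{pmatrix}2&-2&0&0\\-1/2&2&0&0\\0&0&2&1\\0&0&\gamma&2\end{pmatrix}.$$
The eigenvalues $1$ and $3$ are timelike, with eigenvectors $(2,\pm1,0,0)^T$. The other eigenvalues are $2\pm\sqrt\gamma$, and they are spacelike when real. Thus every $M_\gamma$ has the $R_0$ property. For $0\le\gamma<1$ there are two runs of weight one, and $M_\gamma$ has the Q-property. For $\gamma<0$ there is one run of weight two, and it does not.

Hence the Q-property is not open among $R_0$ matrices, as also happens for the orthant in dimension four [9]. The degree of an $R_0$ matrix is constant along paths of $R_0$ matrices, and it is zero when the Q-property fails [3]. So for $0\le\gamma<1$ the matrix $M_\gamma$ has the Q-property and degree zero.

## 5 Matrices without the $R_0$ Property

An eigenvector on $bd(\mathcal K)$ can impose a linear equation on the unsolvable vectors. We first describe this effect, and then use it to encode an NP-complete problem.

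**Lemma 5.1.** *Suppose that the generalized eigenspace of $A$ for $T>0$ is spanned by $v,u,u'$, where*
$$0\ne v\in bd(\mathcal K),\qquad (A-T)v=0,\qquad (A-T)u=v,\qquad (A-T)u'=u.$$
*Suppose that $[u,u]=[u',u']=-1$, and that $u,u'$ are $[\cdot,\cdot]$-orthogonal to each other, to $v$, and to all other generalized eigenspaces. Let $R(s)$ be the component of $x_p(s)$ in the sum of the other generalized eigenspaces.*

(1) *If $p$ is unsolvable and an interval with endpoint $T$ is inner, then*
$$x_p(s)=\frac{cv}{s-T}+R(s),\qquad c\ne0,\qquad[v,R(T)]=0. \tag{5.1}$$
*The inner interval is the one where $c/(s-T)>0$, and the other one is outer.*

(2) *If (5.1) holds, then $(T-A)z=p$ has no solution in $\mathcal K$.*

*Proof.* Let $cv+c'u+c''u'$ be the component of $p$ for $T$. Put $t=s-T$ and $\rho=[v,R(T)]$. Then
$$[x_p,x_p]=2[v,R]\Big(\frac ct+\frac{c'}{t^2}+\frac{c''}{t^3}\Big)-\Big(\frac{c'}t+\frac{c''}{t^2}\Big)^2-\frac{c''^2}{t^2}+[R,R]. \tag{5.2}$$

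(1). This expression is positive on the inner side, so $c''=0$. The solutions of $(T-A)z=p$ are then
$$z=R(T)-cu-c'u'+\theta v,\qquad\theta\in\mathbb R.$$
If $\rho>0$, they lie in $\mathcal K$ for large $\theta$, contrary to (U2). On the inner side $[v,R]=[v,x_p]\ge0$. Hence $\rho=0$, and (5.2) now forces $c'=0$. If $c=0$, then $R(T)\in\mathcal K$ violates (U2). So $c\neq0$, and the first coordinate of $x_p$ has the sign of $c/t$ near $T$. This gives the last assertion.

(2). Each solution $z=R(T)-cu+\theta v$ satisfies $[v,z]=0$ and $[u,z]=c\ne0$. It is spacelike by Lemma 2.1 (2). □

The reduction below rests on the difficulty of deciding whether a polytope lies in a ball, which is due to Freund and Orlin [4].

**Theorem 5.1.** *Deciding whether a rational matrix $M$ has the Q-property for (1.1) is coNP-hard. This remains true when all eigenvalues of $J_nM$ are positive rational numbers.*

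*Proof.* We reduce from PARTITION [5]: given $a\in\mathbb Z^d$, decide whether $a^T\zeta=0$ for some $\zeta\in\{\pm1\}^d$. After padding with zeros, we may assume that $d=r^2$ for an integer $r$. Put $\Lambda=15+2d+\|a\|^2$.

In this proof, the constants in $O(\cdot)$ are bounded by fixed powers of $\Lambda$. We shall choose $\epsilon,\tau_0,1/\theta,\delta$, in this order, as negative powers of $\Lambda$ with sufficiently large absolute exponents. These exponents do not depend on the instance.

*Step 1. Construction.* For $(g,\xi)\in\mathbb R\times\mathbb R^d$, let $L_j=\alpha_jg-\beta_j^T\xi$, $1\le j\le m=2d+3$, be the linear forms
$$(1+2\epsilon)g\pm r\xi_i\quad(1\le i\le d),\qquad \epsilon g\pm a^T\xi,\qquad \epsilon g,$$
with $L_m=\epsilon g$ last. Put $\alpha_0=0$, $\beta_0=0$ and $L_0=0$.

Let $n=2+d+4(m+1)$. The standard basis consists of $e$, a vector $e'$, a basis of a subspace identified with $\mathbb R^d$, and vectors $f_j,f_j',u_j,u_j'$ for $0\le j\le m$. Put $y_0=2$ and $y_j=j\Lambda$ for $j\ge1$, and define
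$$k_j^\pm=\frac12\Big(y_j\pm\frac{1+\|\beta_j\|^2}{y_j}\Big),\qquad T_j=\frac1{2-k_j^++\alpha_j},$$
$$v_j=k_j^+e-e'+\beta_j+k_j^-f_j,\qquad w_j=2e+f_j'.$$
Then $v_j\in bd(\mathcal K)$ and $w_j\in int(\mathcal K)$. The Cauchy–Schwarz inequality gives $[v_j,v_l]\ge k_j^-k_l^-\ge1$ for $j\ne l$. Moreover,
$$-\tfrac12\le T_1<\dots<T_m<0<T_0=\tfrac43,$$
and consecutive numbers among $T_1,\dots,T_m,0,T_0$ differ by at least $\Lambda^{-4}$.

Put $\sigma_0=-1$, $\sigma_j=1$ for $j\ge1$, and $\lambda_j=T_j+\sigma_j\delta$. Define $B$ on a basis by
$$Be=e',\qquad Be'=0,\qquad B|_{\mathbb R^d}=0,\qquad Bw_j=\lambda_jw_j,$$
$$Bv_j=T_jv_j,\qquad Bu_j=T_ju_j+v_j,\qquad Bu_j'=T_ju_j'+u_j.$$
Let $A=B+I_n$ and $M=JA$. The matrix $M$ is computable in polynomial time, and the eigenvalues of $A$ are positive and rational. We use the variable $t=s-1$ and write $x(t)=(t-B)^{-1}p$. The eigenvalue $0$ of $B$ is spacelike, each $\lambda_j$ is simple and timelike, and Lemma 5.1 applies at each $T_j$.

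Write the component of $p$ for the eigenvalue $0$ of $B$ as $g(e-2e')+he'+\xi$. Its contribution $x_0(t)$ to $x(t)$ satisfies
$$tx_0(t)=ge+\Big(h+g\Big(\frac1t-2\Big)\Big)e'+\xi. \tag{5.3}$$
The definition of $T_j$ gives
$$\gamma_j:=-[v_j,x_0(T_j)]=-\frac{h+L_j(g,\xi)}{T_j}. \tag{5.4}$$

We shall consider curves of the form
$$x(t)=x_0(t)+\sum_{j=0}^m\sigma_j\Big(\frac{c_jv_j}{t-T_j}-\frac{\delta b_jw_j}{t-\lambda_j}\Big),\qquad b_j,c_j>0. \tag{5.5}$$
For such a curve, the equations $[v_j,R(T_j)]=0$ of (5.1) read
$$\gamma_j=2k_j^+b_j+\sum_{l\ne j}\frac{\sigma_lc_l[v_j,v_l]}{T_j-T_l}-\delta\sum_{l\ne j}\frac{\sigma_lb_l[v_j,w_l]}{T_j-\lambda_l}. \tag{5.6}$$
The last term is $O(\delta\|b\|)$.

*Step 2. An unsolvable vector gives a partition.* In this step the implied constants do not depend on $\epsilon$ or $\delta$, and $\delta\le\epsilon$.

Let $p$ be unsolvable. By Lemma 3.1 (2), the intervals $(\lambda_m,0)$ and $(0,\lambda_0)$ are outer. By Lemma 3.1 (3), the intervals $(T_m,\lambda_m)$ and $(\lambda_0,T_0)$ are inner. Lemma 5.1 (1) makes $(\lambda_{m-1},T_m)$ outer, so $(T_{m-1},\lambda_{m-1})$ is inner, and so on. Consequently $x$ has the form (5.5) and satisfies (5.6).

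Put $P=|g|+|h|+\|\xi\|$, so that $\gamma_j=O(P)$. In equations $j=0$ and $j=m$ of (5.6), every $c_l$ that occurs has coefficient at least $1/2$. Each $c_l$ occurs in at least one of these two equations. Hence
$$\gamma_0,\gamma_m\ge-O(\delta\|b\|),\qquad \|c\|=O(|\gamma_0|+|\gamma_m|+\delta\|b\|). \tag{5.7}$$
Substituting into (5.6) gives $\|b\|=O(P+\delta\|b\|)$, and so $\|b\|=O(P)$. Thus $P>0$, and we normalize $P=1$.

By (5.4) and (5.7), $h\le O(\delta)$ and $h+\epsilon g\ge-O(\delta)$. Therefore $h$, $\gamma_0$, $\gamma_m$ and $\|c\|$ are all $O(\epsilon)$. Now (5.6) gives $\gamma_j\ge-O(\epsilon)$, so $L_j(g,\xi)\ge-O(\epsilon)$ for every $j$. That is,
$$r|\xi_i|\le g+O(\epsilon)\quad(1\le i\le d),\qquad a^T\xi=O(\epsilon).$$
Since $P=1$, it follows that $g\ge1/3$.

The point $t=1/2$ lies in the outer interval $(0,\lambda_0)$. By (5.3) and (5.5),
$$x(1/2)=2(ge+\xi)+O(\epsilon)\notin\mathcal K,$$
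so $\|\xi\|\ge g-O(\epsilon)$. The vector $\hat\zeta=r\xi/g$ thus satisfies
$$\hat\zeta_i^2\le1+O(\epsilon),\qquad \|\hat\zeta\|^2\ge d-O(\epsilon),\qquad a^T\hat\zeta=O(\epsilon).$$
It lies within $O(\epsilon)$ of some $\zeta\in\{\pm1\}^d$. For small $\epsilon$, the integer $a^T\zeta$ is zero. We now fix such an $\epsilon$.

*Step 3. A partition gives an unsolvable vector.* Let $\zeta\in\{\pm1\}^d$ satisfy $a^T\zeta=0$. Take
$$g=1,\qquad h=-\epsilon/2,\qquad \xi=(1+\epsilon)\zeta/r,\qquad c_j=\delta\theta.$$
By (5.4), all $\gamma_j\ge3\epsilon/8$. When $\delta\theta$ is small, the linear system (5.6) has a solution
$$b_j=\frac{\gamma_j}{2k_j^+}+O(\delta\theta).$$
Thus $b_j>0$, and both $b_j$ and $1/b_j$ are $O(1)$, uniformly in $\theta\ge1$ and $\delta$. Let $p$ be the vector whose curve is (5.5).

Fix $j$, put $\tau=\sigma_j(t-T_j)$, and suppose that $|\tau|\le\tau_0$. Then
$$x=\frac{\delta\theta}{\tau}v_j+\frac{\delta b_j}{\delta-\tau}w_j+Y(t),$$
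where $Y$ and $Y'$ are $O(1)$. Equation (5.6) says that $[v_j,Y(T_j)]=-2k_j^+b_j$. Hence
$$[v_j,x]=\frac{\tau}{\delta-\tau}\big(2k_j^+b_j+O(|\delta-\tau|)\big).$$
Choose $\tau_0$ so that the last factor is at least $k_j^+b_j$ whenever $\delta\le\tau_0/2$. If $\tau\notin[0,\delta]$, then $[v_j,x]<0$, so $x\notin\mathcal K$.

Now let $0<\tau<\delta$. Since $[w_j,w_j]=3$, we have $[Dw_j+Y,Dw_j+Y]\ge-O(1)$ for all real $D$. Therefore
$$[x,x]\ge\frac{2\delta\theta}{\tau}[v_j,x]-O(1)\ge2\theta k_j^+b_j-O(1).$$
Choose $\theta$ so that the right-hand side is positive. Then $x\in int(\mathcal K)$ on this interval.

For all remaining $t\ne0$, we have $tx(t)=tx_0(t)+O(\delta\theta)$. By (5.3), the first coordinate of $tx_0(t)$ is $1$, while its component in $\mathbb R^d$ has norm $1+\epsilon$. For small $\delta$, the vectors $tx(t)$ and their limit $p$ at infinity are therefore spacelike. This proves (U1) and (U3).

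It remains to check (U2). At $T_j$ it follows from Lemma 5.1 (2). At $\lambda_j$ and at $0$, the equation $(t-B)z=p$ has no solution, because $b_j\ne0$ and $g\ne0$. So $p$ is unsolvable.

Thus $M$ fails to have the Q-property if and only if $a$ admits a partition. □

## 6 Conclusion

For $R_0$ matrices, solvability of the SOCLCP for every $q$ is determined by the order, the types and the multiplicities of the positive eigenvalues of $J_nM$. This gives a complete, polynomial-time characterization of the matrices whose solution sets are all nonempty and bounded. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time test for the Q-property applies to all matrices.

The hard instances use Jordan blocks of size three with eigenvectors on the boundary of the cone. We have not determined whether an efficient criterion exists for diagonalizable $J_nM$ without the $R_0$ property. The case of a product of two second-order cones also remains to be studied.
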